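# THE ORDER OF THE MARKETS IN THE 2-RAY PROCESS ON THE UNIT SIMPLEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine how the length of the path of the 2-ray price adjustment process depends on the order in which the markets are cleared. The economy has $n+1$ goods which are gross substitutes, with an irreducible Jacobian, and $d$ is the projective distance from the starting point to the equilibrium. If the next market is the one with the largest absolute excess demand, as Doup and Talman suggested, the length can be of order $dn$, which is as bad as possible. If it is any market with nonnegative excess demand, the length is at most $2d$. For a uniformly random order the expected length is at most $\pi d\sqrt{n+1}$, and it is $O(d\log n)$ for Cobb-Douglas economies. For $d\le 1$ these orders of magnitude are attained, and the largest expected variation of a single logarithmic price is asymptotically $d\sqrt{\pi n/8}$.

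## 1. Introduction

In this paper we study the 2-ray process of Doup and Talman (3) for the equilibrium problem

$$z(x)=0,\qquad x\in S^n, \tag{1.1}$$

where $S^n=\{x\in R^{n+1}_+\mid \sum_i x_i=1\}$ and $z$ is an excess demand function. Like the algorithms on $R^n$ of Saigal (8) and Yamamoto (11), the process takes up the equations one by one and keeps the earlier ones satisfied. It therefore needs an order of the markets. In their concluding remarks Doup and Talman propose to choose this order along the way, by always adding the market with the largest absolute excess demand. We ask how much the order matters.

We measure an order by the length of its path. This is a natural cost for a path following method, since a pivot step cannot advance further than the mesh of the triangulation. We consider gross substitutes. For them the dimension never decreases and every order leads to the same equilibrium, so that only the route depends on the order.

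Let the projective distance from the starting point to the equilibrium be at most $\delta$, $0<\delta\le 1$. Up to absolute constants, the worst-case (expected) lengths are those of table 1.

| choice of the next market | Cobb-Douglas | gross substitutes |
|---|---|---|
| any with nonnegative excess demand | $\delta$ | $\delta$ |
| uniformly at random | $\delta\log n$ | $\delta\sqrt n$ |
| largest absolute excess demand | $\delta n$ | $\delta n$ |

Table 1. Worst-case length of the path of the 2-ray process

The main result is the entry $\delta\sqrt n$. Clearing a given market may raise the prices or lower them, depending on which markets were cleared before, and a single price may swing over its whole range almost $n$ times. Nevertheless, in a random order its expected variation is at most $(1+o(1))\delta\sqrt{\pi n/8}$, without any bound on the elasticities. The constant is sharp, and no way of drawing the order without looking at $z$ improves it. We also show that some order, depending on the equilibrium, gives a path within a constant factor of the straight line.

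We know of no earlier estimates of the effect of the order. The closest work concerns other processes. Herings (5) proved that under gross substitutability the prices move monotonically in a process of van der Laan and Talman, and Bei, Garg and Hoefer (2) gave efficient ascending price algorithms. The first row of table 1 rests on the same familiar monotonicity. Our comparison lemma is standard as well, see e.g. Rheinboldt (7).

The bound $\sqrt n$ on the total influence of a monotone Boolean function is classical, but it does not apply here, because prices are not monotone in the set of cleared markets. We show instead that the price changes form a decomposable orientation of the cube, in the sense used by Schurr and Szabó (9). We then adapt a decision tree argument of O'Donnell and Servedio (6). The logarithmic bound uses the averaging idea of backwards analysis, see Seidel (10), and the nearly straight path uses the doubling strategy of linear search, see Beck and Newman (1).

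Section 2 describes the path under gross substitutability. Orders chosen by a rule are treated in section 3 and random orders in section 4. Section 5 contains some concluding remarks.

## 2. The 2-ray process under gross substitutability

Let $N=n+1$ and $I=\{1,\dots,N\}$. Inequalities between vectors are componentwise, logarithms are natural, and $c$ denotes positive absolute constants.

**Definition 2.1.** A *GS economy* is a continuously differentiable function $z:R^N_{++}\to R^N$, homogeneous of degree zero, such that

1) $x^Tz(x)=0$ for all $x$, and $z(x^*)=0$ for some interior point $x^*$ of $S^n$;

2) at every point $\partial z_i/\partial x_j\ge 0$ for $i\ne j$, and the Jacobian is irreducible.

It is a *Cobb-Douglas economy* if the functions $w_i(x)=x_iz_i(x)$ are linear.

The paths below stay in the interior of $S^n$, so the behaviour of $z$ at the boundary plays no role.

Let $v$ be an interior starting point in $S^n$, let $(j_1,\dots,j_N)$ be an order of the goods, and let $J_t=\{j_1,\dots,j_t\}$. In dimension $t$, $1\le t\le n$, the 2-ray process generates points $x\in S^n$ such that for some $b>0$

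$$z_i(x)=0\ \ (i\in J_{t-1}),\qquad x_i=bv_i\ \ (i\notin J_t),\qquad (x_{j_t}-bv_{j_t})\,z_{j_t}(x)\ge 0. \tag{2.1}$$

The dimension goes up when $z_{j_t}$ becomes zero, and it goes down when $x_{j_t}$ returns to $bv_{j_t}$. If $z_{j_t}$ is already zero on entering dimension $t$, the process goes up at once.

We work with $y=x/b$, so that the goods not yet taken up keep their starting prices. Then $x=y/M(y)$, where $M(y)=\sum_i y_i$. Furthermore, let

$$r_i=v_i/x_i^*,\qquad \lambda=\min_i r_i,\qquad \mu=\max_i r_i,\qquad d=\log(\mu/\lambda).$$

The number $d$ is Hilbert's projective distance between $v$ and $x^*$.

**Lemma 2.2.** Let $J$ be a proper subset of $I$ and let $z_i(y)\ge 0\ge z_i(y')$ for all $i\in J$. If $y_i\le\rho y_i'$ for all $i\notin J$, then $y\le\rho y'$.

*Proof.* We must show that $\max_i y_i/y_i'$ is attained outside $J$. Scale $y'$ so that this maximum is 1, and suppose that $E=\{i\mid y_i=y_i'\}$ lies in $J$. By irreducibility, $\partial z_i(y)/\partial x_l>0$ for some $i\in E$ and $l\notin E$. On the segment from $y$ to $y'$ only prices outside $E$ change, and they increase. Hence $z_i(y')>z_i(y)\ge0$, a contradiction. □

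**Lemma 2.3.** For $J\ne I$ and $a\in R^N_{++}$ there is a unique positive vector $y=Y_J(a)$ with $z_i(y)=0$ for $i\in J$ and $y_i=a_i$ for $i\notin J$. The map $Y_J$ is nondecreasing, homogeneous of degree one and continuous.

*Proof.* Choose $\alpha>0$ with $\alpha x^*\le a$. Consider the vectors $y\ge\alpha x^*$ which agree with $a$ outside $J$ and satisfy $z_i(y)\ge0$ for $i\in J$. The one which agrees with $\alpha x^*$ on $J$ is such a vector. The set is compact, by lemma 2.2 with $y'=x^*$.

Let $y$ maximize $M$ on this set. If $z_i(y)>0$ for some $i\in J$, we could raise $y_i$ a little without lowering any other excess demand. So $z_i(y)=0$ on $J$. Uniqueness and monotonicity follow from lemma 2.2, and homogeneity follows from uniqueness. A nondecreasing homogeneous map on $R^N_{++}$ is continuous. □

We write $y^J=Y_J(v)$ and call the goods in $J$ cleared. Comparing $y^J$ with $x^*$ in lemma 2.2 we obtain

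$$\lambda x^*\le\Big(\min_{i\notin J}r_i\Big)x^*\le y^J\le\Big(\max_{i\notin J}r_i\Big)x^*\le\mu x^*. \tag{2.2}$$

In particular $e^{-d}v\le y^J\le e^dv$.

**Lemma 2.4.** The process passes once through each of the dimensions $1,\dots,n$ and ends at $x^*$. In dimension $t$ the vector $y$ moves from $y^{J_{t-1}}$ to $y^{J_t}$. All its components are nondecreasing if $z_{j_t}(y^{J_{t-1}})\ge0$, and all are nonincreasing if $z_{j_t}(y^{J_{t-1}})\le0$.

*Proof.* Put $j=j_t$ and let $s^*$ be the $j$-th component of $y^{J_t}$. The equations in (2.1) describe the curve $y(s)=Y_{J_{t-1}}(v^s)$, $s>0$, where $v^s$ is $v$ with $v_j$ replaced by $s$. This curve is continuous and nondecreasing, with $y(v_j)=y^{J_{t-1}}$ and $y(s^*)=y^{J_t}$.

By lemma 2.2 for the set $J_t$, $z_j(y(s))\ge0$ implies $s\le s^*$, and $z_j(y(s))\le0$ implies $s\ge s^*$. So the inequality in (2.1) holds exactly for $s$ between $v_j$ and $s^*$. Finally, $y^{J_n}$ is a multiple of $x^*$ by (2.2). □

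We call the part of the path in dimension $t$ *stage* $t$. Its direction is that of the price of good $j_t$.

**Definition 2.5.** A *price index* is a positive nondecreasing function $\phi$ on $R^N_{++}$ which is homogeneous of degree one. The total variation of $\log\phi(y)$ along the path is denoted by $V(\phi)$. For $\phi(y)=y_i$ we write $V_i$. The length of the path in $S^n$ for the norm $\|\cdot\|_1$ is denoted by $L$.

By lemma 2.4,

$$V(\phi)=\sum_{t=1}^n\big|\log\phi(y^{J_t})-\log\phi(y^{J_{t-1}})\big|.$$

If $y\le y'$, the corresponding points of $S^n$ satisfy

$$\|x-x'\|_1\le 2\big(1-M(y)/M(y')\big)\le 2\log\big(M(y')/M(y)\big).$$

Moreover, by (2.2), $\log\phi(y)$ stays in an interval of length $d$. So for every order

$$L\le 2V(M)\qquad\text{and}\qquad V(\phi)\le nd. \tag{2.3}$$

For lower bounds we use the following lemma.

**Lemma 2.6.** Let $v$ be the barycentre of $S^n$ and let $d\le1$. Suppose that between two points of the path $k$ components of $y$ are unchanged and $l$ others are multiplied by the same factor $e^\theta$. Then the distance of these points in $S^n$ is at least $e^{-2}|\theta|\min(k,l)/N$.

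*Proof.* All components of the two points $x,x'$ are at least $e^{-2}/N$. Hence $|x_i'-x_i|\ge e^{-2}N^{-1}|\log(x_i'/x_i)|$. For some $\beta$ this logarithm equals $\beta$ on the first group and $\beta+\theta$ on the second, and $|\beta|+|\beta+\theta|\ge|\theta|$. □

## 3. Orders chosen by a rule

By Walras' law, at $y^J$ some good outside $J$ has nonnegative excess demand. The *sign rule* takes any such good next.

**Theorem 3.1.** In a GS economy the sign rule gives $V(\phi)\le d$ for every price index, and $L\le 2d$.

*Proof.* By lemma 2.4 the vector $y$ is nondecreasing along the whole path. Now apply (2.2) and (2.3). □

Under the sign rule the variation of each price equals its net change, but we cannot choose the last good. If the last good is $l$, the path ends at $y=r_lx^*$, so that $V_i\ge|\log(r_i/r_l)|$. When $x^*$ is known, this bound can be met within a constant factor for all goods at once.

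**Theorem 3.2.** For every GS economy, starting point and good $l$, there is an order ending with $l$ such that $V_i\le 9|\log(r_i/r_l)|$ for all $i$. If $d\le 1$, there is an order with $L\le 18e^3\|v-x^*\|_1$.

*Proof.* Put $\beta_i=\log(r_i/r_l)$. By (2.2), each number $\log(y_i^J/(r_lx_i^*))$ lies between the smallest and the largest $\beta_j$ with $j\notin J$. Hence clearing a good with the largest remaining $\beta_j$ is a nonincreasing stage, and clearing one with the smallest is a nondecreasing stage.

Let $s$ run upwards through the integers, starting from a sufficiently negative one. For even $s$, phase $s$ clears the remaining goods with $\beta_j>2^{-s-2}$, the largest first. For odd $s$, it clears those with $\beta_j<-2^{-s-2}$, the smallest first. The goods with $\beta_j=0$ come at the end, $l$ last, and cause no movement.

During an even phase $s$ all numbers $\log(y_i/(r_lx_i^*))$ are nonincreasing and lie in $[-2^{-s-1},2^{-s}]$. Odd phases are symmetric. If good $i$ is cleared in phase $s$, then

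$$V_i\le|\beta_i|+2^{-s-1}+\sum_{h>s}3\cdot2^{-h-1}=|\beta_i|+8\cdot2^{-s-2}\le9|\beta_i|.$$

For the second statement let $\log r_l$ be a median of the numbers $\log r_i$ with weights $v_i$. Then

$$\sum_iv_i|\beta_i|\le\sum_iv_i|\log r_i|\le e\|v-x^*\|_1.$$

Along the path $\partial\log M/\partial\log y_i=x_i\le e^2v_i$. So $V(M)\le e^2\sum_iv_iV_i$, and (2.3) completes the proof. □

We now turn to the rule of (3), which takes next a good $j\notin J$ maximizing $|z_j(y^J)|$.

In all our examples $v$ is the barycentre. We choose a positive vector $a$, put $u_j=Na_jx_j$, and give the functions $w_j=x_jz_j$ in terms of $u$. At the starting point $u=a$, and at the equilibrium all $u_j$ are equal. So $d=\log(\max_j a_j/\min_j a_j)$. Along the path we evaluate $u$ at $y$.

The *cyclic economy* is given by

$$w_j=u_{j+1}-u_j,\qquad j\in I, \tag{3.1}$$

with indices modulo $N$. It is the Cobb-Douglas economy in which the owner of good $j+1$ only wants good $j$. At $y^J$ we have $u_i=a_j$, where $j$ is the first uncleared good among $i,i+1,\dots$.

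If $\lfloor N/2\rfloor$ of the $a_j$ equal 1 and the others equal $e^\delta$, $0<\delta\le1$, lemma 2.6 gives $\|v-x^*\|_1\ge c\delta$. So theorem 3.1 is optimal up to a constant.

**Theorem 3.3.** For $n\ge2$ and $0<\delta\le1$ there is a Cobb-Douglas economy with $d\le\delta$ in which the rule of the largest absolute excess demand gives $L\ge c\delta n$.

*Proof.* In (3.1) take $a_N=1$ and $a_j=1+(-1)^j\alpha_j$ for $j\le n$, where

$$\tanh(\delta/2)>\alpha_1>\dots>\alpha_n>0.$$

Then $d\le\delta$. Choose the $\alpha_j$ so close to $\tanh(\delta/2)$ that $|\log(a_{j+1}/a_j)|\ge\delta/2$ for $j<n$.

Suppose that the cleared goods are $1,\dots,t-1$, with $t<n$. Then $|z_j|/N$ equals $\alpha_j+\alpha_{j+1}$ for $t\le j<n$, it equals $\alpha_n$ for $j=n$, and it equals $\alpha_t$ for $j=N$. So the rule chooses good $t$. Stage $t$ multiplies $y_1,\dots,y_t$ by $a_{t+1}/a_t$ and leaves the other components unchanged. By lemma 2.6,

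$$L\ge\frac{e^{-2}\delta}{2N}\sum_{t=1}^{n-1}\min(t,N-t)\ge c\delta n.\qquad\square$$

By (2.3), no rule has a worse order of magnitude.

## 4. Random orders

In this section the order is uniformly random. We complete the family $y^J$ by putting $y^I=\mu x^*$.

The direction of the step from $y^J$ to $y^{J\cup\{j\}}$ depends in general on both $j$ and $J$. However, every interval of sets has one good for which it does not depend on $J$.

**Lemma 4.1.** Let $K\subset T\subset I$, $K\ne T$. There are a good $j\in T\setminus K$ and a sign $\sigma$ such that

$$\sigma\,(y^{J\cup\{j\}}-y^J)\ge0\qquad\text{whenever } K\subset J\subset T\setminus\{j\}.$$

*Proof.* Let $\rho$ be the maximum of $y_i^T/v_i$ over $i\in T\setminus K$.

Suppose first that $\rho\ge1$, and let $j$ attain the maximum. Put $J'=J\cup\{j\}$. If $J'=I$, then $y^{J'}\ge y^J$ by (2.2). Otherwise, both $y^T$ and $y^{J'}$ clear the markets in $J'$, and $y_i^T\le\rho v_i=\rho y_i^{J'}$ for $i\notin J'$. Lemma 2.2 gives $y^T\le\rho y^{J'}$. In component $j$ this says that $y_j^{J'}\ge v_j$. So $y^{J'}\ge y^J$ by lemma 2.4.

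If $\rho<1$, then $T\ne I$. In this case let $j$ attain the minimum $\rho'<1$ of the same ratios. The same argument gives $y^T\ge\rho'y^{J'}$, hence $y_j^{J'}\le v_j$ and $y^{J'}\le y^J$. □

For a price index $\phi$ put $f(J)=\log\phi(y^J)$ and

$$\Delta_jf(J)=f(J\cup\{j\})-f(J\setminus\{j\}).$$

The values of $f$ lie in an interval of length $d$.

**Lemma 4.2.** There are numbers $\kappa_k(p)\le1$, tending to $\sqrt{2/\pi}$ as $k\to\infty$ for each $p\in(0,1)$, with the following property. Let $I\setminus K$ have $k\ge1$ elements, and let the random set $J$ contain $K$ and each other good independently with probability $p$. Then

$$\sum_{j\notin K}E|\Delta_jf(J)|\le\frac d2\,\kappa_k(p)\sqrt{\frac{k}{p(1-p)}}.$$

*Proof.* We uncover $J$ one good at a time. After $t-1$ steps, the sets consistent with what we have seen form an interval. Let $i_t$ and $\sigma_t$ be the good and the sign which lemma 4.1 gives for this interval. In step $t$ we uncover the indicator $\xi_t$ of the event $i_t\in J$.

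Given the history $\mathcal F_{t-1}$, the goods not yet uncovered are still independent, and $\Delta_{i_t}f(J)$ does not depend on $\xi_t$. Therefore

$$E[f(J)\sigma_t(\xi_t-p)\mid\mathcal F_{t-1}]=p(1-p)\,E[\sigma_t\Delta_{i_t}f(J)\mid\mathcal F_{t-1}].$$

By the choice of $i_t$ and $\sigma_t$ we have $\sigma_t\Delta_{i_t}f(J)=|\Delta_{i_t}f(J)|$. For every $J$, the sequence $i_1,\dots,i_k$ runs through $I\setminus K$. Summing over $t$, with $Z=\sum_t\sigma_t(\xi_t-p)$, we get

$$p(1-p)\sum_{j\notin K}E|\Delta_jf(J)|=E[f(J)Z]\le\frac d2\,E|Z|.$$

The inequality holds because $EZ=0$, so that we may subtract from $f$ the midpoint of its range.

The $\xi_t$ are independent, and $\sigma_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. Let $\kappa_k(p)$ be the maximum of $E|Z|/\sqrt{kp(1-p)}$ over all such choices of signs. Since $EZ^2=kp(1-p)$, it is at most 1.

The martingale central limit theorem for arrays, see Hall and Heyde (4, chapter 3), implies that a sum of $k$ uniformly bounded martingale differences, each with conditional variance $p(1-p)$, is asymptotically standard normal after division by $\sqrt{kp(1-p)}$. We apply it to the maximizing choices. As the second moments are bounded, the first absolute moments converge to $\sqrt{2/\pi}$. □

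**Theorem 4.3.** In every GS economy and for every price index, a uniformly random order gives

$$EV(\phi)\le\frac\pi2\,d\sqrt{n+1}\qquad\text{and}\qquad EL\le\pi d\sqrt{n+1}.$$

For every good $i$ we have $EV_i\le(1+o(1))\,d\sqrt{\pi n/8}$, where $o(1)$ depends only on $n$.

*Proof.* Give the goods independent times, uniform on $(0,1)$, and order them by time. Given that good $j$ has time $p$, each other good precedes it independently with probability $p$. Adding the term for the step from $J_n$ to $I$ can only increase $V(\phi)$. Hence

$$EV(\phi)\le\int_0^1\sum_{j\in I}E_p|\Delta_jf(J)|\,dp, \tag{4.1}$$

where under $E_p$ each good belongs to $J$ independently with probability $p$. The first two bounds follow from lemma 4.2 with $K=\emptyset$, from $\int_0^1(p(1-p))^{-1/2}dp=\pi$, and from (2.3).

Now let $\phi(y)=y_i$. The term $j=i$ contributes at most $d$ to (4.1). For $j\ne i$ we have $\Delta_jf(J)=0$ unless $i\in J$, which has probability $p$. Lemma 4.2 with $K=\{i\}$ gives

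$$EV_i\le d+\frac{d\sqrt n}{2}\int_0^1\kappa_n(p)\sqrt{\frac p{1-p}}\,dp.$$

By dominated convergence the integral tends to $\sqrt{2/\pi}\cdot\pi/2=\sqrt{\pi/2}$. □

The next theorem shows that the order of magnitude for $L$ and the constant for $V_i$ are sharp.

**Theorem 4.4.** Let $0<\delta\le1$ and let $n$ be large. For a uniformly random order, there is a GS economy with $d=\delta$ and $EL\ge c\delta\sqrt n$. There is also one with $d=\delta$ and $EV_i\ge(1-o(1))\,\delta\sqrt{\pi n/8}$ for some good $i$.

*Proof.* We split the goods into two sets $U$ and $D$ of size $m$, two chains $h_1,\dots,h_k$ and $g_1,\dots,g_k$, and a set $F$ of size $q\ge1$. When they are cleared, the goods in $U$ will go up, those in $D$ will go down, and those in $F$ will follow the median of $U\cup D$.

Let $\bar u$ be the mean of the $2m$ numbers $u_j$, $j\in U\cup D$, and let $G_0(u)$ be the $(m+1)$-th largest of them. Put $\eta=\delta/n$. Let the random vector $\omega$ have a smooth density supported in $[1,e^\eta]^{2m}$, and define

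$$G(u)=E\,G_0\big((\omega_ju_j)_j\big)\big/E\,G_0(\omega).$$

The function $G$ is smooth, nondecreasing and homogeneous of degree one. It satisfies $G(1,\dots,1)=1$ and $|\log(G/G_0)|\le\eta$, and its partial derivatives are at most $e^\eta\le2$. The economy is given by

$$\begin{aligned}
w_j&=u_{h_1}-u_j\quad(j\in U), & w_j&=u_{g_1}-u_j\quad(j\in D),\\
w_{h_s}&=m(u_{h_{s+1}}-u_{h_s})\quad(s<k), & w_{g_s}&=m(u_{g_{s+1}}-u_{g_s})\quad(s<k),\\
w_{h_k}&=m(\bar u-u_{h_k})-\textstyle\sum_{i\in F}w_i, & w_{g_k}&=m(\bar u-u_{g_k}),\\
w_i&=(G(u)-u_i)/(8q)\quad(i\in F).
\end{aligned}$$

These functions are homogeneous of degree one, sum to zero, and vanish when all $u_j$ are equal. For $j\in U\cup D$ we have $\partial w_{h_k}/\partial u_j\ge\frac12-\frac14>0$, and the other cross derivatives are clearly nonnegative.

To check irreducibility, draw an arc $i\to j$ when $\partial w_i/\partial u_j>0$. Then $U$ leads to $h_1$ and on to $h_k$, and $D$ leads to $g_1$ and on to $g_k$. Both $h_k$ and $g_k$ lead to all of $U\cup D$, and $h_k$ leads to all of $F$. Each good in $F$ leads to some good in $U\cup D$, by Euler's identity for $G$. So this is a GS economy.

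Take $a_j=e^\delta$ on $D$ and on the chain $h$, and $a_j=1$ elsewhere. Suppose that each chain has a good outside $J$. Then $u_{h_1}=e^\delta$ and $u_{g_1}=1$ at $y^J$. So $u_j=e^\delta$ for the cleared goods of $U$ and the uncleared goods of $D$, and $u_j=1$ on the rest of $U\cup D$. With

$$R=|J\cap U|-|J\cap D|$$

we get $G_0=e^\delta$ if $R\ge1$, and $G_0=1$ otherwise. Every cleared good $i\in F$ has $u_i=G(u)$.

Call a stage a *crossing* if it changes $R$ from 0 to 1 or from 1 to 0 while each chain has an uncleared good. A crossing multiplies the prices of all cleared goods of $F$ by one factor $e^\theta$, with $|\theta|\ge\delta-2\eta$. It leaves $2m-1$ prices in $U\cup D$ unchanged.

For $i\in F$, let $C_i$ be the number of crossings after $i$ has been cleared. Using the times from the previous proof we find

$$EC_i=\int_0^1p\,(1-p^k)^2\,m\,P\big(X-X'\in\{0,1\}\big)\,dp, \tag{4.2}$$

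where $X$ and $X'$ are independent and binomial with parameters $(m,p)$ and $(m-1,p)$. The value 0 accounts for crossings made by a good of $U$, and the value 1 for those made by a good of $D$. By the local central limit theorem, for each $p\in(0,1)$,

$$\sqrt m\;P\big(X-X'\in\{0,1\}\big)\to\big(\pi p(1-p)\big)^{-1/2}\qquad(m\to\infty). \tag{4.3}$$

First take $k=1$, $m=\lfloor N/3\rfloor$ and $q=N-2m-2$, so that $q\le2m-1$. By (4.2), (4.3) and Fatou's lemma, $EC_i\ge c\sqrt n$. Lemma 2.6 gives

$$L\ge e^{-2}(\delta-2\eta)N^{-1}\sum_{i\in F}C_i,$$

which proves the first statement.

Next take $k=\lfloor\sqrt n\rfloor$, and $q\in\{1,2\}$ with $N-q$ even. Then $m\sim n/2$, and Fatou's lemma gives

$$\liminf\frac{EC_i}{\sqrt n}\ge\frac1{\sqrt{2\pi}}\int_0^1\sqrt{\frac p{1-p}}\,dp=\sqrt{\pi/8}.$$

Since $V_i\ge(\delta-2\eta)C_i$, the second statement follows. □

The example depends on the sharp response of $G$ to a single price. When responses are linear, a random order does much better.

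**Theorem 4.5.** For a uniformly random order the following holds.

1) In every Cobb-Douglas economy, $EL\le2d(1+2\log N)$.

2) In every GS economy, $EL\le4d(1+\log N)$ for all $v$ in some neighbourhood of $x^*$, which depends on the economy.

3) For $0<\delta\le1$ there is a Cobb-Douglas economy with $d\le\delta$ and $EL\ge c\delta\log N$.

*Proof.* 1) The function $M(Y_J(a))$ is linear in the $a_j$, $j\notin J$, with nonnegative coefficients. Let $m_j$ be the share of the $j$-th term at $a=v$, so that $\sum_{j\notin J}m_j=1$. Clearing $j$ next amounts to multiplying $a_j$ by a factor of at least $e^{-d}$. This multiplies $M$ by at least

$$1-m_j+m_je^{-d}\ge e^{-dm_j}.$$

If $k$ goods are uncleared, the next one is uniform among them. The expected decrease of $\log M$ in this stage, counting an increase as zero, is therefore at most $d/k$. The sum over $k=2,\dots,N$ is at most $d\log N$. Now $V(M)$ is twice the total decrease plus the net change, and the net change is at most $d$. So $EV(M)\le d(1+2\log N)$, and we apply (2.3).

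2) The Jacobian at $x^*$ is irreducible, is nonnegative off the diagonal, and annihilates $x^*$. By the Perron-Frobenius theorem its proper principal submatrices are nonsingular. So each $Y_J$ is continuously differentiable near $x^*$.

The derivatives $m_j$ of $\log M(Y_J(a))$ with respect to $\log a_j$, $j\notin J$, at $a=x^*$ are nonnegative and sum to 1. Near $x^*$ these derivatives are at most $m_j+1/(2N)$. For $v$ close enough to $x^*$, the expected total decrease of $\log M$ is then at most $d(\log N+\frac12)$. We conclude as before.

3) In (3.1) let the $a_j$ be independent, equal to 1 or $e^\delta$ with probability $\frac12$ each. Consider a stage which starts with $k\ge2$ uncleared goods. The *block* of an uncleared good $j$ consists of $j$ and the run of cleared goods just before it in the cycle. Let $l_j$ be its size.

Clearing $j$ multiplies the prices in its block by $a_{j'}/a_j$, where $j'$ is the next uncleared good, and leaves the other prices unchanged. This factor is $e^{\pm\delta}$ with probability $\frac12$. By lemma 2.6 the expected length of the stage is at least

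$$\frac{e^{-2}\delta}{2kN^2}\;E\sum_jl_j(N-l_j).$$

The sum counts the ordered pairs of goods in different blocks. The goods $i$ and $i+s$ are in different blocks if both $\{i,\dots,i+s-1\}$ and its complement contain an uncleared good. This has probability at least $2s(N-s)/N^2$. So the expected sum is at least $(N^2-1)/3\ge N^2/4$.

Adding over $k=2,\dots,N$ gives $c\delta\log N$. Some choice of the $a_j$ attains at least this average. □

**Corollary 4.6.** The lower bounds of theorems 4.4 and 4.5 hold for every probability distribution on the orders which does not depend on $z$.

*Proof.* Relabel the goods of the example uniformly at random. The barycentre is not affected, and in terms of the old labels the order becomes uniform. Some relabelling attains at least the average. □

## 5. Concluding remarks

Theorems 3.1 and 3.3 suggest a small change in the rule of Doup and Talman, namely to maximize $z_j$ instead of $|z_j|$. Under gross substitutability this shortens the worst-case path by a factor of order $n$. In the notation of (3), the path then stays in the regions $A(t)$ and never needs the regions $A(-t)$. Convergence for general excess demand functions is not affected, provided that a place in the order is kept once it has been assigned, since the path is then that of a fixed order.

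All our results concern the path of the process. We have not counted the pivot steps of the simplicial algorithm, which depend also on the shape of the simplices of the V-triangulation.

The order in theorem 3.2 uses the equilibrium. We do not know how close to $\|v-x^*\|_1$ a rule can come if it only observes $z$ along the path. Neither do we know the worst-case length for a random order in CES economies with a fixed elasticity of substitution larger than one.
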